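# Beyond the Sampled Ego: Statistical and Computational Limits of Estimating Ego 3-profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Elenberg, Shanmugam, Borokhovich and Dimakis estimate the global 3-profile of a graph from a random sample of its edges, but compute ego 3-profiles from the whole graph. We ask how small the sampling probability $p$ can be if the sample must reveal the normalized ego 3-profile of every vertex of degree at least $d$, to within $\epsilon$.

With unlimited computation the answer is $p=\Theta(\epsilon^{-2}d^{-1}\log n)$, although at this rate a vertex of degree $d$ typically lies in no sampled triangle. In polynomial time the answer is $p=d^{-1/2+o(1)}$, assuming the planted clique conjecture. More generally, we determine the polynomial-time exponent of every linear statistic of every ego $k$-profile. It is $2/3$ for the clustering coefficient and $3/5$ for the edge pivot sums, and it always belongs to the sequence $2/3,3/5,4/7,\dots$ or equals its limit $1/2$.

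**Keywords:** 3-profiles; Ego Graphs; Edge Sampling; Planted Clique

## 1. Introduction

The ego graph $N(v)$ of a vertex $v$ is the subgraph induced by its neighbors. The ego 3-profile of $v$ lists how many triples in $N(v)$ span $0,1,2$ and $3$ edges, and we normalize it to sum to $1$. For example, every ego graph of $K_{m,m,m}$ is complete bipartite, with profile close to $[\frac14,0,\frac34,0]$. Every ego graph of the $m\times m$ rook's graph is a pair of cliques, with profile close to $[0,\frac34,0,\frac14]$.

Elenberg et al. [6] keep each edge with probability $p$ and show that unbiased estimators of the global 3-profile concentrate. Separately, they compute ego 3-profiles exactly, from three *edge pivot* sums and a count of 4-cliques. This leaves open how much edge sampling the ego profiles can survive.

Counting suggests an answer. A vertex of degree $d$ lies in at most $d^3p^6$ sampled 4-cliques in expectation, so rescaled counts need $p\gtrsim d^{-1/2}$. When $p\ll d^{-2/3}$, its sampled ego graph usually has no edges at all. We show that these barriers are computational rather than statistical.

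**Contributions:** First, we give an estimator that recovers all ego $k$-profiles of an arbitrary graph once $pd\ge C\epsilon^{-2}\log n$, and we prove this rate optimal (Theorems 1 and 2). It fits a weighted graph to the sample with $v$ removed, then evaluates the fit on the sampled neighbors of $v$.

Second, we determine what polynomial time can achieve, assuming the planted clique conjecture (Theorem 3). Table 1 lists the main cases. The difficulty in the reduction is that the sample reveals about $pd$ vertices of the hidden ego graph, together with their sampled edges to the rest of it. We simulate this information without knowing where the clique is.

| Quantity at $v$ | Unlimited time | Polynomial time |
|---|---|---|
| Clustering coefficient | $d^{-1}$ | $d^{-2/3}$ |
| Each edge pivot sum | $d^{-1}$ | $d^{-3/5}$ |
| Each entry of the ego $k$-profile, $k\ge3$ | $d^{-1}$ | $d^{-1/2}$ |

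*Table 1: Sampling thresholds up to factors $d^{o(1)}$, for small constant error and $n\le d^c$ with $c>2$ fixed. The lower bounds in the last column assume planted clique.*

Third, for maximum degree $\Delta$, we reach the rate $\min\{d^{-1/2},\Delta/d^2\}$ in polynomial time, up to logarithms. In particular, nearly regular graphs have no gap. We match this rate with an unconditional lower bound for low-degree polynomials (Theorem 4).

## 2. Related Work

**Independent Edge Sampling:** Triangle sparsifiers [19] were extended to global 3-profiles in [6] and global 4-profiles in [7]. MASCOT [15] estimates local triangle counts. These methods rescale counts of surviving subgraphs. For an ego $k$-profile this approach needs a surviving $(k+1)$-clique at $v$, hence $p\gtrsim d^{-2/(k+1)}$. We improve that exponent for every $k\ge2$, and in polynomial time for every $k\ge4$.

**Other Sampling Rules:** Klusowski and Wu [12] prove minimax bounds for global motif counts under vertex and neighborhood sampling. Their lower bounds, like ours, use objects whose small subgraph counts match. Kutzkov and Pagh [14] estimate local clustering coefficients in a stream by correlated sampling. Motif cut sparsifiers [11] use probabilities computed from the graph. Our lower bounds concern independent, uniform loss of edges and do not apply to such designed samples.

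**Dense Models:** Replacing a sparse object by a bounded one that passes the same tests is the idea of the dense model theorem [17]. We combine it with the counting lemma for graph limits [16] and a leave-one-out step.

**Computational Lower Bounds:** Reductions from planted clique are known for sparse PCA [1], planted dense subgraphs [9] and the subgraph stochastic block model [3]. Brennan and Bresler [2] handle leaked information about the clique by strengthening the conjecture, whereas we use its ordinary form. Theorem 4 applies the low-degree method [10, 13]. Its tradeoff with running time parallels the one for sparse PCA in [5].

## 3. Ego Profile Estimation

Let $G(V,E)$ have $n$ vertices, adjacency matrix $A$, neighborhoods $\Gamma(v)$ and maximum degree $\Delta$. An estimator receives $p$, $d$ and the sample $G_p$. Let $\hat A$ be the adjacency matrix of $G_p$ divided by $p$, and let $T_v$ be the neighborhood of $v$ in $G_p$.

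A *model* is a symmetric matrix with entries in $[0,1]$ and zero diagonal. For a graph $H$ on $k$ vertices and a set $S\subseteq V$, define
$$t_H(M,S)=\mathbb E_\phi\prod_{ij\in E(H)}M_{\phi(i)\phi(j)},$$
where $\phi:V(H)\to S$ is a uniform injection. Put $t_H(v)=t_H(A,\Gamma(v))$.

By inclusion–exclusion, the ego $k$-profile is a fixed affine function of these densities. Write $e,w,\tau$ for the densities of the edge, the two-edge path and the triangle. Then $e(v)$ is the clustering coefficient, and the ego 3-profile is
$$[F_0,F_1,F_2,F_3]=[\,1-3e+3w-\tau,\ \ 3e-6w+3\tau,\ \ 3w-3\tau,\ \ \tau\,].$$
The normalized edge pivot sums of [6] are
$$3F_0+F_1=3-6e+3w,\qquad F_2+3F_3=3w,\qquad 2F_1+2F_2=6e-6w.\tag{1}$$

Below, $0<\epsilon<1$ and $C$ is a sufficiently large constant depending only on $k$. For a matrix $B$, let $B(X,Y)=\sum_{a\in X,b\in Y}B_{ab}$ and $\|B\|_S=\max_{X,Y\subseteq S}|B(X,Y)|$. We need two standard lemmas and one concentration inequality.

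**Lemma 1.** *If $M,M'$ are models and $|S|\ge2k$, then*
$$|t_H(M,S)-t_H(M',S)|\le 2k^2\|M-M'\|_S/|S|^2.$$

*Proof.* Replace $M$ by $M'$ one edge of $H$ at a time. At each step, fix the images of the other $k-2$ vertices. The remaining sum has the form $\sum_{a,b\in S}g(a)h(b)(M-M')_{ab}$ with $g,h$ valued in $[0,1]$, so its absolute value is at most $\|M-M'\|_S$. It is divided by $(|S|-k+2)(|S|-k+1)\ge|S|^2/4$. There are at most $k^2/2$ steps. ∎

**Lemma 2.** *Fix a model $M$ and a vertex $v$ of degree at least $d$, where $pd\ge C\epsilon^{-2}\log n$. With probability at least $1-n^{-4}$,*
$$|T_v|\ge pd/2\quad\text{and}\quad|t_H(M,T_v)-t_H(M,\Gamma(v))|\le\epsilon/2.$$

*Proof.* The first claim is a Chernoff bound. Given $|T_v|=\ell$, the set $T_v$ is a uniform $\ell$-subset of $\Gamma(v)$, so $t_H(M,T_v)$ has mean $t_H(M,\Gamma(v))$. Exchanging one element changes its value by at most $k/\ell$. Expose the elements in random order. Azuma's inequality bounds the probability of a deviation above $\epsilon/2$ by $2\exp(-\epsilon^2\ell/(8k^2))$. ∎

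**Proposition 1** (Matrix Bernstein [18]). *Let $Z_i$ be independent symmetric $m\times m$ matrices with mean zero, $\|Z_i\|_{\rm op}\le L$ and $\|\sum_i\mathbb EZ_i^2\|_{\rm op}\le\nu$. Then*
$$\mathbb P\Big(\big\|\textstyle\sum_iZ_i\big\|_{\rm op}\ge x\Big)\le2m\exp\Big(-\dfrac{x^2}{2\nu+2Lx/3}\Big).$$

Set $\delta=\epsilon/(8k^2)$ and $s=\lceil36\delta^{-2}p^{-1}\log n\rceil$.

> **Algorithm 1: Ego-fit**
>
> **Input:** sample $G_p$, vertex $v$, pattern $H$.
>
> 1. Using only $G_p-v$, solve a linear program for a model $M$ on $V\setminus\{v\}$ such that $|(M-\hat A)(X,Y)|\le\delta s^2$ whenever $|X|,|Y|\le s$. If there is none, set $M=0$.
> 2. **Return** $t_H(M,T_v)$, or $0$ if $|T_v|<k$.

**Theorem 1.** *Fix $H$. Under each condition below, there is an estimator that, with probability at least $1-1/n$, is within $\epsilon$ of $t_H(v)$ simultaneously at all vertices of degree at least $d$.*

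- *(a) If $pd\ge C\epsilon^{-2}\log n$, it runs in time $\exp(O(\epsilon^{-2}p^{-1}\log^2n))$.*
- *(b) If $pd^2/\Delta\ge C\epsilon^{-2}\log n$, it runs in polynomial time.*
- *(c) If $p^2d\ge C\epsilon^{-2}\log n$, it runs in polynomial time.*

*Proof.* Fix $v$ of degree at least $d$. In each case the failure probability at $v$ will be at most $3n^{-4}$, so a union bound finishes the proof.

(a) Use Algorithm 1, whose program has $n^{O(s)}$ constraints. For large $C$ we have $2k\le s\le d$. If $|X|,|Y|\le s$, then $(\hat A-A)(X,Y)$ is a sum of independent centered terms bounded by $2/p$, with total variance at most $2s^2/p$. By Proposition 1 with $m=1$, its absolute value exceeds $\delta s^2$ with probability at most
$$2\exp(-\delta^2ps^2/6)\le2n^{-6s}.$$
There are at most $n^{2s}$ pairs of such nonempty sets. Hence $A$, restricted to $V\setminus\{v\}$, is feasible except with probability $2n^{-4s}$.

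When $A$ is feasible, $\|M-A\|_S\le2\delta s^2$ for every $s$-set $S$ avoiding $v$. Lemma 1 gives $|t_H(M,S)-t_H(A,S)|\le\epsilon/2$. Averaging over the $s$-subsets of $\Gamma(v)$ yields
$$|t_H(M,\Gamma(v))-t_H(v)|\le\epsilon/2.\tag{2}$$
The model $M$ is independent of $T_v$, so Lemma 2 applies conditionally on $M$.

(b) Let $\gamma=\epsilon/(12k^2)$ and restrict all matrices to $V\setminus\{v\}$. Write $\hat A-A$ as a sum of one matrix per edge. Proposition 1 applies with $L=1/p$ and $\nu=\Delta/p$. Since $\Delta\ge d$,
$$\mathbb P(\|\hat A-A\|_{\rm op}>\gamma d)\le2n\exp(-\gamma^2pd^2/(3\Delta))\le n^{-4}.$$
Outside this event, semidefinite programming finds a model with $\|M-\hat A\|_{\rm op}\le2\gamma d$. Then $\|M-A\|_{\Gamma(v)}\le3\gamma d\,|\Gamma(v)|$, and Lemma 1 gives (2). Return $t_H(M,T_v)$. Lemma 2 applies as before, because $pd\ge pd^2/\Delta$.

(c) Condition on a set $T_v$ satisfying Lemma 2 for the model $A$, and put $\ell=|T_v|$. Then $p\ell\ge\frac C2\epsilon^{-2}\log n$. Perform the fit from (b) on $G_p[T_v]$, with $\ell$ in place of both $d$ and $\Delta$. Except with probability $n^{-4}$, it gives $|t_H(M,T_v)-t_H(A,T_v)|\le\epsilon/2$. Return $t_H(M,T_v)$. ∎

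Algorithm 1 never identifies $\Gamma(v)$. Its model is accurate on every set of at least $s$ vertices, and $T_v$ is a random sample of the relevant one. The resulting rate is optimal, already for $e=(F_1+2F_2+3F_3)/3$.

**Theorem 2.** *Let $\epsilon\le1/64$, $C\epsilon^{-2}\log n\le d\le n/3$ and $pd\le\epsilon^{-2}(\log n)/2048$. For every estimator there is an $n$-vertex graph on which, with probability $1-o(1)$, it misses $e(v)$ by more than $\epsilon$ at some vertex of degree at least $d$.*

*Proof.* Start with a $d$-clique $X$ and a set $Y$ of $d$ isolated vertices. Give each of the other $n-2d$ vertices $v$ an independent fair bit $\sigma_v$. Join $v$ to all of $Y$, and to each vertex of $X$ independently with probability $\rho_v=\frac12+16\epsilon\sigma_v$.

Let $\varphi(\rho)=\rho^2/(1+\rho)^2$. If $v$ has $a$ neighbors in $X$, then $e(v)=\varphi(a/d)+O(1/d)$. By Hoeffding's inequality, with probability $1-o(1)$ all these vertices satisfy $|e(v)-\varphi(\rho_v)|\le\epsilon/2$. Since $\varphi'\ge1/4$ on $[\frac12,1]$, the two possible values of $\varphi(\rho_v)$ differ by at least $4\epsilon$. A successful estimator therefore recovers every bit.

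The two laws of $T_v$ have Kullback–Leibler divergence at most
$$d\,\frac{(16\epsilon p)^2}{(p/2)(1-p/2)}\le1024\epsilon^2pd\le\tfrac12\log n.$$
By the Bretagnolle–Huber inequality [4], a test between two equally likely laws errs with probability at least $\frac14\exp(-\mathrm{KL})$. The pairs $(\sigma_v,T_v)$ are independent of each other and of the rest of the sample. So all bits are recovered with probability at most $(1-\frac14n^{-1/2})^{n/3}=o(1)$. Averaging gives a fixed bad graph. ∎

## 4. Polynomial-Time Thresholds

### 4.1 Arbitrary Degrees

An *ego statistic* is a finite, nonempty sum $f=\sum_Hc_Ht_H$ with nonzero rational coefficients. The graphs $H$ are nonempty, pairwise non-isomorphic and without isolated vertices. If some $H$ contains a cycle, put $\alpha^*(f)=1/2$. Otherwise put
$$\alpha^*(f)=\frac{j}{2j-1},$$
where $j$ is the largest number of vertices in a component of any $H$.

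Let $\mathcal G(N,\kappa)$ be the random graph $G(N,\frac12)$ with a clique planted on a set $K$ that contains each vertex independently with probability $\kappa$.

**Planted Clique Conjecture.** *If $\eta>0$ is fixed and $\kappa\le N^{-1/2-\eta}$, then every randomized polynomial-time test distinguishes $\mathcal G(N,\kappa)$ from $G(N,\frac12)$ with advantage $o(1)$.*

This follows from the usual version with a clique of fixed size $h=\lceil N^{1/2-\eta/2}\rceil$. Mark each vertex with probability $\kappa N/h=o(1)$, and redraw every pair that has an unmarked endpoint. The remaining clique has size $\mathrm{Bin}(h,\kappa N/h)$. Both this law and $\mathrm{Bin}(N,\kappa)$ are within $o(1)$ of $\mathrm{Poisson}(\kappa N)$ in total variation.

**Theorem 3.** *Fix an ego statistic $f$, a rational $\alpha\in(0,1)$ and $c>2$. Let $d\to\infty$ and $p=d^{-\alpha}$, and consider graphs with $n\le d^c$ vertices.*

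- *(a) If $\alpha<\alpha^*(f)$, then for every fixed $\epsilon>0$ a randomized polynomial-time algorithm estimates $f(v)$ within $\epsilon$ at all vertices of degree at least $d$, with probability $1-o(1)$.*
- *(b) Suppose $\alpha>\alpha^*(f)$ and the planted clique conjecture holds. For some $\epsilon>0$, no randomized polynomial-time algorithm estimates $f(v)$ within $\epsilon$ with probability $2/3$ for every graph and every specified vertex $v$ of degree at least $d$.*
- *(c) If $c\ge6$, part (b) holds even when the graph has minimum degree at least $d$ and $v$ is a uniformly random vertex.*

*Proof.* See Appendix A. ∎

By (1), each pivot sum has exponent $3/5$. For $k\ge3$, each entry of the ego $k$-profile involves $t_{K_k}$ and has exponent $1/2$. So when $1/2<\alpha<3/5$, the three pivot equations of [6] can be estimated efficiently, but the 4-clique count that completes the system cannot. Theorem 1(a) still estimates all four.

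The failure is severe. For $\alpha>1/2$, the proof shows that an efficient algorithm cannot distinguish the two ego profiles in the Introduction. Their wedge fractions are $3/4$ and $0$, which are the extreme limiting values by Goodman's bound $F_0+F_3\ge\frac14-o(1)$. Thus no efficient estimator of $F_2(v)$ has asymptotically smaller worst-case error than the constant guess $3/8$.

### 4.2 Bounded Maximum Degree

The hard graphs in Theorem 3 have $\Delta>d^2$. For smaller $\Delta$, we prove a lower bound against polynomials in the sampled edges.

Let $d\le N/4$ and $\theta=2d/N$, and use the vertex set $[N]\cup\{v\}$, so that $\Delta\le N$. Under $P$, each $u\in[N]$ receives an independent label $\xi_u\in\{0,\pm1\}$. Each pair $a,b$ is then joined independently with probability $(1+\xi_a\xi_b)/2$. We consider two cases.

- **Case I.** The labels $+1$ and $-1$ each have probability $\theta$, and $\Gamma(v)=\{u:\xi_u\ne0\}$.
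- **Case II.** They have probabilities $\theta$ and $\theta(1-p)$, and $\Gamma(v)=\{u:\xi_u=1\}$.

Under $Q$, the set $\Gamma(v)$ has the same law, but the graph on $[N]$ is an independent $G(N,\frac12)$. With high probability $\deg v\ge d$. In Case I, $\tau(v)$ tends to $1/4$ under $P$ and $1/8$ under $Q$. In Case II, $e(v)$ tends to $1$ and $1/2$ respectively.

**Theorem 4.** *Suppose $pd\to\infty$, $pd^2/N\to0$ and $pD\to0$. Suppose also that $p^2d\to0$ in Case I, or $p^3d^2\to0$ in Case II. Then $|T_v|\le8pd$ with probability $1-o(1)$. Uniformly over sets $T$ with $|T|\le8pd$ and polynomials $g$ of degree at most $D$ in the edge indicators of $G_p-v$,*
$$\big|\mathbb E_P[g\mid T_v=T]-\mathbb E_Q[g]\big|\le o(1)\sqrt{\mathrm{Var}_Q\,g}.$$

*Proof.* See Appendix B. ∎

The polynomial may depend arbitrarily on $T$. The theorem matches our efficient rates, namely $\min\{d^{-1/2},\Delta/d^2\}$ for the profile and $\min\{d^{-2/3},\Delta/d^2\}$ for the clustering coefficient. Below these rates, separating $P$ from $Q$ requires degree of order $1/p$. Up to logarithms, this is also the exponent in the running time of Algorithm 1.

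## 5. Conclusions

An edge sample determines ego profiles long after the sampled ego graphs have become empty. In the worst case, under planted clique, efficient algorithms reach only the exponents attainable from the sampled ego graph itself.

We have not treated the boundary $\alpha=\alpha^*(f)$. The optimality of $\Delta/d^2$ is proved only for low-degree polynomials, and we do not have a reduction from planted clique for it. Some assumption in Theorem 3 is unavoidable at present: if $\mathrm P=\mathrm{NP}$, the program in Algorithm 1 has a polynomial-time separation oracle.

## Appendix A. Proof of Theorem 3

### A.1 The Upper Bound

If $\alpha<1/2$, apply Theorem 1(c). Otherwise every graph in $f$ is a forest whose components have at most $j$ vertices. The density of a disjoint union in $N(v)$ is the product of its components' densities, up to $O(1/d)$. It therefore suffices to treat a tree $H$ with at most $j$ vertices.

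Let $L=\lceil C\log n\rceil$ and define $q\ge p/L$ by $(1-q)^L=1-p$. Give each sampled edge $L$ independent $\mathrm{Bernoulli}(q)$ bits, conditioned not to be all zero. This splits $G_p$ into $L$ independent samples of rate $q$. In each, compute $t_H(\hat A,T_v)$, with $\hat A$ and $T_v$ defined from that sample.

Condition on a set $T_v$ satisfying Lemma 2 for $A$, so that $\ell=|T_v|\ge qd/2$. The estimate has mean $t_H(A,T_v)$. Two copies of $H$ that share exactly $i\ge1$ edges share at least $i+1$ vertices. Such pairs make up an $O(\ell^{-i-1})$ fraction of all pairs of injections, and each has covariance at most $q^{-i}$. The variance is therefore
$$O\Big(\sum_{i=1}^{j-1}d^{-(i+1)}q^{-(2i+1)}\Big)=o(1),$$
because $\alpha<\frac j{2j-1}\le\frac{i+1}{2i+1}$. Each estimate is thus within $\epsilon$ of $t_H(v)$ with probability $1-o(1)$. Their median fails with probability at most $n^{-2}$, which proves (a).

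### A.2 Two Ego Graphs

From now on $\alpha>\alpha^*(f)\ge1/2$. Let $J\ge1$ be the largest integer with $J/(2J-1)\ge\alpha$.

A *kernel* is a symmetric step function $W:[0,1]^2\to\{0,1\}$ with algebraic step lengths. Put $t_H(W)=\mathbb E\prod_{ab\in E(H)}W(x_a,x_b)$ for independent uniform $x_a$, and define $f(W)$ by linearity.

**Lemma 3.** *There are kernels $W_0,W_1$ with $f(W_0)\ne f(W_1)$ and $t_H(W_0)=t_H(W_1)$ for every tree $H$ on at most $J$ vertices.*

*Proof.* We follow Erdős, Lovász and Spencer [8]. List without repetition, as $H_1,\dots,H_m$, the components of the graphs in $f$ and the trees with between $2$ and $J$ vertices. Since $\alpha>\alpha^*(f)$, some component, say $H_1$, is not one of those trees. We have $f(W)=\Phi(t_{H_1}(W),\dots,t_{H_m}(W))$ for a polynomial $\Phi$. Distinct graphs in $f$ give distinct monomials, so $\Phi$ depends on its first variable.

The functions $\hom(H,\cdot)$ of non-isomorphic simple graphs are linearly independent [16, Chapter 5]. So there are graphs $G_1,\dots,G_m$ for which the matrix $(\hom(H_i,G_l))_{i,l}$ is nonsingular. Given small positive $z_1,\dots,z_m$, assign each vertex of $G_l$ its own interval of length $z_l$. Let $W_z$ be $1$ exactly on the pairs of intervals that represent edges. Since $H_i$ is connected,
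$$t_{H_i}(W_z)=\sum_l z_l^{|V(H_i)|}\hom(H_i,G_l).$$

The Jacobian is nonsingular when all $z_l$ are equal, so this map has a smooth inverse on some open box. Choose two rational points of the box that differ only in the first coordinate and have different values of $\Phi$. Their preimages are nonsingular solutions of rational polynomial systems, hence algebraic. They give $W_0$ and $W_1$. ∎

For an entry of the 3-profile, one can simply take two equal cliques and a balanced complete bipartite graph. A tree with $i$ edges has density $2^{-i}$ in both.

### A.3 The Reduction

Fix a rational $\beta\in(1/c,1/2)$. For large $N$, let $d=\lceil N^\beta\rceil$ and $\theta=2d/N$. All probabilities below can be sampled in polynomial time with exponentially small error, which we ignore.

A kernel $W$ defines a random graph on $[N]\cup\{v\}$. Each $u\in[N]$ gets a uniform type $x_u\in[0,1]$ and independently joins $S=\Gamma(v)$ with probability $\theta$. A pair $ab$ inside $S$ has adjacency bit $y_{ab}=W(x_a,x_b)$. Every other pair in $[N]$ has an independent fair bit. By Chebyshev's inequality, with probability $1-o(1)$,
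$$\deg v\ge d\quad\text{and}\quad f(v)=f(W)+o(1).\tag{3}$$

Let $P_W$ be the law of a rate-$p$ sample of this graph. We describe the sample by $T=T_v$ and an independent *mask* $R\sim G(N,p)$. Its edge set is
$$\{va:a\in T\}\cup\{ab\in R:y_{ab}=1\}.\tag{4}$$
Each vertex lies in $T$ with probability $\theta p$. Given $T$, each other vertex lies in $S$ independently with probability $\theta'=\theta(1-p)/(1-\theta p)$.

For $u\notin T$, put $R_u=\{a\in T:ua\in R\}$. Since $\alpha>1/2$, we can fix an integer $r$ with $N(2dp^2)^{r+1}\to0$. Call $(T,R)$ *good* if every $|R_u|\le r$ and $R[T]$ is a forest whose components have at most $J$ vertices.

**Lemma 4.** *The pair $(T,R)$ is good with probability $1-o(1)$.*

*Proof.* Some $|R_u|$ exceeds $r$ with probability at most $N(2dp^2)^{r+1}$. The expected number of cycles in $R[T]$ is at most $\sum_{i\ge3}(2dp^2)^i=o(1)$. The expected number of subtrees on $J+1$ vertices is $O(d^{J+1}p^{2J+1})$, which is $o(1)$ by the choice of $J$. ∎

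> **Algorithm 2: Hide-ego**
>
> **Input:** graph $B$ on $[N]$, kernel $W$.
>
> 1. Draw $T$, $R$ and the types $x$ as above. If $(T,R)$ is not good, return the empty graph.
> 2. For $a,b\in T$, set $y_{ab}=W(x_a,x_b)$.
> 3. For each $u\notin T$, draw fair bits $y_{ua}$ for $a\in R_u$, and toss $r-|R_u|$ further fair coins. Call $u$ *active* if all these coins show heads and $y_{ua}=W(x_u,x_a)$ for every $a\in R_u$.
> 4. For active $u,u'$, set $y_{uu'}=W(x_u,x_{u'})$ if $uu'\in B$, and $y_{uu'}=1-W(x_u,x_{u'})$ otherwise. Give all other pairs in $[N]\setminus T$ fresh fair bits.
> 5. **Return** the graph (4).

Set $\kappa=2^r\theta'=O(N^{\beta-1})$. This lies in the range of the conjecture, and $N\kappa^2\to0$.

**Lemma 5.** *If $B\sim G(N,\frac12)$, the output has the same law for $W_0$ and $W_1$.*

*Proof.* Fix a good $(T,R)$. Whatever happens in steps 1–3, the bits in step 4 are independent and fair. The bits $y_{ua}$ in step 3 are fair and independent of the types. Hence the bits on $R[T]$ are independent of all other output bits, and only their law can depend on $W$.

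For $F\subseteq E(R[T])$, the probability that all bits on $F$ equal $1$ is a product of densities of trees on at most $J$ vertices. It is therefore the same for $W_0$ and $W_1$. These probabilities determine the law by inclusion–exclusion. ∎

**Lemma 6.** *If $B\sim\mathcal G(N,\kappa)$, the output is within $o(1)$ of $P_W$ in total variation.*

*Proof.* The triple $(T,R,x)$ has the same law in both experiments. By Lemma 4, we may fix it with $(T,R)$ good. Let $K$ be the planted clique, and define
$$S=T\cup\{u\in K\setminus T:u\text{ is active}\}.$$
Each $u\notin T$ is active with probability exactly $2^{-r}$. So these vertices join $S$ independently with probability $\kappa2^{-r}=\theta'$, as they do under $P_W$. Condition on $S$ as well.

Every masked pair inside $S$ has the bit prescribed by $W$. Within $T$ this follows from step 2. Between $T$ and $S\setminus T$ it follows from activity. Within $S\setminus T$ it holds because $K$ is a clique.

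Now consider the pairs in $[N]\setminus T$ that are not inside $S$. Given $K$ and all choices in steps 1–3, their bits are independent and fair. Indeed, if both endpoints are active, then one lies outside $K$, so the corresponding entry of $B$ is a fair bit.

It remains to compare the vectors $y_u=(y_{ua})_{a\in R_u}$ for $u\notin S$. Under $P_W$ they are independent and uniform. In the reduction they are independent, and by Bayes' rule the density of $y_u$ relative to the uniform law is
$$\frac{1-\kappa\,\mathbb P(u\text{ is active}\mid y_u)}{1-\theta'}.$$
For large $N$ this is within $2\kappa$ of $1$. The $\chi^2$ divergence between the two product laws is thus at most $(1+4\kappa^2)^N-1=o(1)$. ∎

**Proof of (b).** Take any $\epsilon<\frac12|f(W_0)-f(W_1)|$, and suppose an estimator exists. Given $B$, draw a fair bit $\sigma$ and run Algorithm 2 with $W_\sigma$. Apply the estimator at $v$, and accept if its answer is strictly closer to $f(W_\sigma)$ than to $f(W_{1-\sigma})$.

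With a planted clique, Lemma 6 and (3) give acceptance probability at least $2/3-o(1)$. Without one, Lemma 5 shows that the estimator's input is independent of $\sigma$, so the acceptance probability is at most $1/2$. This contradicts the conjecture. ∎

**Proof of (c).** Take $\beta=1/5$ and use $m=\lceil N\log N\rceil$ centers $v_1,\dots,v_m$, so that $N+m\le d^6$. Each center independently draws a fair bit $\sigma_i$, a neighborhood $S_i\subseteq[N]$ and its own types, as above. A pair contained in exactly one $S_i$ takes its value from $W_{\sigma_i}$. All other pairs in $[N]$ get fair bits.

With high probability, every $S_i$ has between $d$ and $4d$ elements, and each $u\in[N]$ lies in $O(d\log N)$ of these sets. All but $o(N)$ pairs at $u$ are then fair. Hence the minimum degree is at least $d$ with high probability. The centers form a $1-o(1)$ fraction of the vertices, so the supposed estimator succeeds at a random center with probability at least $2/3-o(1)$.

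Choose $i$ uniformly, and use Algorithm 2 with $W_{\sigma_i}$ to generate the sample on $[N]\cup\{v_i\}$. Generate the other centers and their sampled edges directly. Redraw and resample every pair contained in one of their neighborhoods, as if $v_i$ were absent.

The probability that $S_i$ shares a pair with another neighborhood is at most $mN^2\theta^4=o(1)$. By Lemma 6, a planted input therefore gives the correct sample up to $o(1)$ in total variation, and (3) holds at $v_i$. An unplanted input still gives a sample independent of $\sigma_i$. The test from (b) now applies. ∎

## Appendix B. Proof of Theorem 4

The size of $T_v$ is binomial with mean at most $4pd$, so the first claim is a Chernoff bound. Condition on $T_v=T$.

The labels remain independent. Outside $T$ they are symmetric in both cases, and nonzero with probability at most $2\theta$. On $T$ they are uniform signs in Case I and equal to $1$ in Case II.

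Put $q=p/2$ and $\lambda=q/(1-q)\le p$, and let $Y_{ab}$ be the sampled edge indicators. For sets $F$ of pairs in $[N]$, the functions
$$\chi_F=\prod_{ab\in F}\frac{Y_{ab}-q}{\sqrt{q(1-q)}}$$
form an orthonormal basis under $Q$. Under $P$, we have $\mathbb E\chi_F=\lambda^{|F|/2}\,\mathbb E\prod_{ab\in F}\xi_a\xi_b$. By Cauchy–Schwarz, it suffices to show that
$$\Sigma=\sum_{1\le|F|\le D}(\mathbb E_P\chi_F)^2=o(1).$$

Let $\xi'$ be an independent copy of $\xi$ given $T$. Put $z_u=\xi_u\xi_u'$ and $Z=\sum_uz_u$. The expectation of any monomial in $z$ is a square, hence nonnegative. Each $F$ with $m$ pairs accounts for $2^mm!$ distinct terms in the expansion of $Z^{2m}$. Therefore
$$\Sigma\le\sum_{m=1}^D\frac{p^m\,\mathbb EZ^{2m}}{2^mm!}.\tag{5}$$

Suppose $U$ is a sum of independent symmetric $\{0,\pm1\}$ variables. Let $X$ count its nonzero terms, with $\mathbb EX\le\mu$. For $a\ge0$, expanding one factor gives $\mathbb E(X+a)^m\le(\mu+a)\,\mathbb E(X+a+1)^{m-1}$. Hence $\mathbb EX^m\le(\mu+m)^m$. Comparing the even moments of random signs with those of Gaussians gives
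$$\mathbb EU^{2m}\le(2m-1)!!\;\mathbb EX^m\le2^mm!\,(\mu+m)^m.\tag{6}$$

The expected number of nonzero $z_u$ outside $T$ is at most $4\theta^2N=16d^2/N$. In Case I, apply (6) to $Z$. Then (5) gives
$$\Sigma\le\sum_{m\ge1}\big(8p^2d+16pd^2/N+pD\big)^m=o(1).$$

In Case II, write $Z=|T|+U$ and use $Z^{2m}\le4^m(|T|^{2m}+U^{2m})$. Since $p|T|^2\le64p^3d^2=o(1)$,
$$\Sigma\le\exp(2p|T|^2)-1+\sum_{m\ge1}\big(64pd^2/N+4pD\big)^m=o(1).\qquad∎$$
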